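# Anytime Unimodal Bandits with Priors: the Regret Frontier and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner who searches for the peak of a unimodal reward function often has a belief about its location, and rarely knows the time horizon. We determine how much such a belief can reduce the regret, for sub-Gaussian noise and for functions whose slope lies between two fixed positive constants on each side of the peak. Given any nondecreasing regret target that depends on the time and on the peak location, an explicit series decides, up to constant factors, whether an anytime algorithm can meet it. From this criterion we obtain *i)* the order of the optimal Bayesian regret under every prior on the peak and *ii)* a topological description of the sets of peaks on which the regret can be polynomially smaller than √T. We also show that *iii)* not knowing the horizon costs at most a factor of order log log T, and that this factor is necessary for some targets.**

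***Index Terms*—multi-armed bandits, unimodal, anytime algorithms, prior information, lower bounds**

## I. Introduction

A unimodal function rises up to a peak and then falls. In resource allocation it describes the balance between the cost of a resource and the quality of service that it buys. The function has to be learned from noisy samples, but past data often suggest where its peak is. The duration of the learning process is usually unknown.

Kunne, Maggi, Cohen and Xu [1] brought these two features together. Their algorithm LSE-backtrack needs no horizon, and its arms converge in probability to the peak even when it starts from a wrong interval. Their heuristic LSE-weight accepts a prior density. They measure the benefit of a good prior numerically and leave the regret analysis open. We ask how far this approach can be taken: what can a correct prior save, and what must be paid when the prior is wrong?

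**Main contributions.** We work under the assumptions of [1], together with a Lipschitz bound and sub-Gaussian noise. A prior belief is expressed as a *target* $B_T(\theta)$, the regret that one accepts at time $T$ if the peak is at $\theta$. Theorem 1 gives a condition on the target that every algorithm must obey. Theorem 2 shows that the same condition is sufficient up to a constant factor. The target only has to be nondecreasing in $T$, and no regularity in $\theta$ is needed. Three consequences follow.

*i)* For every prior distribution on the peak, we give the optimal Bayesian regret up to constants. One anytime algorithm attains it at all horizons (Theorem 3).

*ii)* Regret $o(\sqrt T)$ is possible at only countably many peaks. A set of peaks can have regret $O(T^\alpha)$, $0<\alpha<1/2$, while each other peak keeps $O(\sqrt T)$, if and only if the set is scattered. Here the implied constants may depend on the peak (Theorem 4).

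*iii)* A target that can be met at each known horizon can be met by an anytime algorithm within a factor $O(\log\log T)$. An example shows that this order is optimal (Theorem 5).

**Paper organization.** Sections II and III contain the model and the related works. Section IV presents the criterion and the algorithm. Section V applies them to priors, and Section VI to the price of an unknown horizon. The proofs are in the Appendix.

## II. Our model

At each step $t=1,2,\dots$ the learner plays an arm $x_t\in[0,1]$ and observes $f(x_t)+\xi_t$, where $f:[0,1]\to[0,1]$ is unknown. The noise is drawn independently from a centered law that may depend on the arm, with $\mathbb E e^{s\xi_t}\le e^{s^2/2}$ for all real $s$. Algorithms may be randomized.

**Assumption 1 (unimodality).** *There is a peak $\theta\in[0,1]$ such that $f$ increases on $[0,\theta]$ and decreases on $[\theta,1]$.*

**Assumption 2 (slopes).** *If $x,y$ both lie in $[0,\theta]$ or both lie in $[\theta,1]$, then*
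$$C_L|x-y|\le |f(x)-f(y)|\le C_H|x-y|.$$

We fix $0<C_L\le 1/2$ and $C_H>C_L$. As in [1], the learner knows $C_L$. The upper slope bound is absent from [1]. We use it to convert distances into regret, and our algorithm does not need to know it. The letters $c,C$ denote positive constants that depend only on $C_L,C_H$ and may change from line to line.

Let $\mathcal F_\theta$ be the set of such environments with peak $\theta$. The regret of an algorithm at $\theta$ is
$$R_T(\theta)=\sup_{\mathcal F_\theta}\ \mathbb E\sum_{t=1}^T\big(f(\theta)-f(x_t)\big).$$
Thus priors concern the location of the peak, and the shape is the worst possible one. A *target* is a family $B_t(\theta)\in[1,\infty]$ that is nondecreasing in $t$.

**Problem.** *Determine, up to a constant factor, the targets $B$ for which a single algorithm satisfies $R_T(\theta)\le B_T(\theta)$ for all $T$ and $\theta$.*

## III. Related works

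For continuous unimodal bandits with a known horizon, Line Search Elimination (LSE, [2]) has regret of order $\sqrt T$ up to logarithms. Stochastic Pentachotomy [3] achieves $O(\sqrt{T\log T})$ on a larger class without knowing its parameters. Recent works treat best-arm identification with finitely many unimodal arms [4] and the optimization error for univariate convex functions [5]. They do not study how regret can be traded between peak locations.

The closest result is Lattimore's Pareto frontier [6]. For $K$ unstructured arms and a known horizon $T$, regrets $B_1,\dots,B_K$ with respect to the individual arms are attainable, up to constants, when $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$, and this is essentially tight. We borrow that viewpoint. Here the arms form a continuum, a sum over distances replaces the sum over arms, and all horizons are constrained at once. Hadiji [7] describes a frontier for continuum-armed bandits that is indexed by smoothness. For finitely many arms, Bayesian regret was studied by Lai [8], and the effect of good and bad priors by Liu and Li [9].

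Doubling the horizon [10] gives a regret bound equal to the sum of the bounds of all phases. This can be much larger than the target: $\log^2T$ becomes $\log^3T$. We double a regret budget instead. Within a phase we follow the guess-and-verify principle that Karnin [11] used for structured best-arm identification. Our random clock is a variant of recommending a randomly chosen past arm [12].

Finally, regret $o(\sqrt T)$ at a single peak resembles superefficiency in estimation. Our two-point inequality (4) is an analogue of the constrained risk inequality of Brown and Low [13], and Theorem 4(i) is an analogue of Vovk's countability result [14]. Topological criteria in hypothesis testing appear in Dembo and Peres [15].

## IV. LSE-verify

We first state the condition that all algorithms obey. We then describe an algorithm that meets every target satisfying it.

### A. The regret frontier

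Let $\mathcal H=\{1,\frac12,\frac14,\dots\}$. The *scale* of a distance $d\in(0,1]$ is the $h\in\mathcal H$ with $h/2<d\le h$. For $h\in\mathcal H$ put
$$A(\theta,h)=\{\theta'\in[0,1]:\ h/2<|\theta'-\theta|<2h\}.$$
Write $\log_+x=\log\max\{x,1\}$, and let empty suprema equal $0$. Given a target $B$, define
$$\ell_t(\theta,h)=\sup_{\theta'\in A(\theta,h)}\log_+\frac{th}{B_t(\theta)+B_t(\theta')}.\tag{1}$$
We call $B$ *admissible* if, for all $T$ and $\theta$,
$$W_T(\theta):=\sum_{h\in\mathcal H}\frac1h\,\max_{t\le T}\ell_t(\theta,h)\ \le\ B_T(\theta).\tag{2}$$

The intuition is as follows. Confusing two peaks at distance $h$ for $t$ steps costs about $th$. Hence $\ell_t(\theta,h)$ is the information needed to make this confusion rare enough. One unit of information at distance $h$ costs regret of order $1/h$, and the costs at different scales add up.

**Theorem 1.** *For every algorithm, the target $C(1+R_T(\theta))$ is admissible.*

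We will use three elementary facts. First, enlarging a target decreases every $\ell_t$. So a target above an admissible one is admissible, and if $W\le KB$ with $K\ge1$, then $KB$ is admissible. Second,
$$\sum_{h\in\mathcal H}\frac1h\log_+\frac hv\le\frac Cv\qquad(v>0).\tag{3}$$
Third, keeping one term of (2) shows that an admissible target satisfies
$$td\le e^{2dB_t(\theta)}\big(B_t(\theta)+B_t(\theta')\big),\qquad d=|\theta-\theta'|.\tag{4}$$

### B. LSE-verify: Algorithm description

Fix an admissible target. The algorithm works in epochs with regret budgets $M=1,2,4,\dots$ Let $Z_{M,t}$ be the closure of $\{z:B_t(z)\le M\}$. The *lifetime* of an arm $z$ is
$$L_M(z)=\sup\{t:z\in Z_{M,t}\}\in\{0,1,\dots,\infty\}.$$
It is the time for which the budget $M$ must last if the peak is at $z$. The sets $Z_{M,t}$ are compact and decrease with $t$, so $L_M$ attains its maximum on every closed interval.

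For an arm $z$ with lifetime $L$, define
$$\lambda(h)=\sup_{t\le L}\ \sup_{\theta'\in A(z,h)}\log_+\frac{th}{M+B_t(\theta')},\tag{5}$$
where $t$ ranges over positive integers. These numbers are finite by Lemma 1 in the Appendix.

---

**Algorithm 1** LSE-verify

**Require:** admissible target $B$; slope $C_L$

**for** $M=1,2,4,\dots$ **do**

1. *Locate.* Set $r=1/(8M)$ and start from $[0,1]$. While the interval has length $w>r$, sample each of its two trisection points
$$\left\lceil 36(C_Lw)^{-2}\log(12w^3/r^3)\right\rceil$$
times, and discard the outer third next to the point with the lower average. Let $y$ be the midpoint of the final interval.
2. *Guess.* Choose, by a fixed rule, an arm $z\in[y-r,y+r]\cap[0,1]$ with the longest lifetime $L=L_M(z)$. Compute $\lambda$ from (5).
3. *Verify.* For every $h\in\mathcal H$ with $h\ge1/M$, and each sign with $z\pm h/2\in[0,1]$, sample each of the arms $z\pm h/4$ and $z\pm h/2$
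$$N_h=\left\lceil64(C_Lh)^{-2}\big(\lambda(h)+\log(32hM)\big)\right\rceil$$
times. Accept $z$ if the arm closer to $z$ has the higher average in every comparison.
4. *Commit.* If $z$ is accepted, play it at all remaining steps $t\le L$, where $t$ is counted from the start of the first epoch.

**end for**

---

It is remarked in [1] that restarts prevent convergence in probability. A *random clock* removes this obstacle. We draw $U$ uniformly from $[1/2,1]$ once. At real time $t$, we play the arm that Algorithm 1 prescribes at its step $\lceil Ut\rceil$. When a step is repeated, its second reward is ignored. From now on LSE-verify includes this clock.

### C. LSE-verify: Regret bounds

**Theorem 2.** *Let $B$ be admissible. For all $T$, all $\theta$ and every environment in $\mathcal F_\theta$, LSE-verify satisfies*
$$R_T(\theta)\le CB_T(\theta),\qquad \mathbb E|x_T-\theta|\le CB_T(\theta)/T.$$

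In particular, the played arm converges in probability at every peak where $B_T(\theta)=o(T)$. Theorems 1 and 2 together solve our Problem. We make no claim on the cost of computing lifetimes for an arbitrary target.

The main difficulty in the proof is that each of about $\log B_T(\theta)$ early epochs might commit to a wrong arm and lose $B_T(\theta)$. Admissibility also constrains the wrong guesses against one another, and this makes their losses summable.

**Adaptation to a prior interval.** For the kind of prior used by LSE-backtrack, the criterion takes a simple form.

**Corollary 2.1.** *Let $I\subseteq[0,1]$ be a closed interval of length $\delta\ge0$. Let $1\le a_t\le b_t<\infty$ be nondecreasing sequences with $a_t/t$ and $b_t/t$ nonincreasing. If an algorithm has $R_t\le a_t$ on $I$ and $R_t\le b_t$ everywhere, for all $t$, then*
$$a_t\ge c\left(\min\{\delta t,\sqrt t\}+t/b_t\right).$$
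*Conversely, if this inequality holds for all $t$ with $c=1$, then LSE-verify attains both bounds up to a factor $C$.*

Thus a correct interval of length $\delta>0$ can improve the order of the regret only until time $\delta^{-2}$. With no prior, the corollary gives anytime regret $C\sqrt T$ and mean approximation error $C/\sqrt T$.

## V. The value of a prior

### A. Prior distributions

Let $\pi$ be a Borel probability measure on $[0,1]$. For each $w\in\{\frac14,\frac18,\dots\}$, split $[0,1]$ into cells $[iw,(i+1)w)$, closing the last one. A *pair* $P$ consists of two cells of the same length $w_P$ whose indices differ by 2 or 3. Let $p_P\ge q_P$ be their masses under $\pi$. With the convention $0/0=0$, define
$$V_T(\pi)=1+\sum_P\frac{p_P}{w_P}\log\Big(1+Tw_P^2\,\frac{q_P}{p_P}\Big).$$
Integrals of $R_T$ are understood as upper integrals.

**Theorem 3.** *For every prior $\pi$:*

*(i) Every algorithm satisfies $1+\int R_T\,d\pi\ge cV_T(\pi)$, even if it knows $T$.*

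*(ii) There is a target for which LSE-verify satisfies $\int R_T\,d\pi\le CV_T(\pi)$ for all $T$. If $\pi$ has full support, its arms also converge in probability in every environment.*

The uniform prior has $V_T\asymp\sqrt T$. Two equal atoms at distance $d$ give $V_T\asymp1+d^{-1}\log(1+Td^2)$.

As a third example, suppose that a predicted peak is exactly right with probability $1-\varepsilon\ge1/2$, and that otherwise the peak is uniform. At length $w$, the pairs containing the prediction contribute order $w^{-1}\log(1+\varepsilon Tw^3)$. The other pairs contribute order $\varepsilon w^{-1}\log(1+Tw^2)$. Summing over $w$ gives
$$V_T\asymp 1+(\varepsilon T)^{1/3}+\varepsilon\sqrt T.$$

### B. Sets of favored peaks

We next ask on which sets a prior can improve the growth rate of the regret. A set is *scattered* if each of its nonempty subsets has an isolated point. For instance, $\{0\}\cup\{1/n:n\ge1\}$ is scattered, and the rationals are not.

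**Theorem 4.** *(i) For every algorithm, $\limsup_T R_T(\theta)/\sqrt T\ge c$ at all but countably many $\theta$.*

*(ii) Let $S\subseteq[0,1]$ and $0<\alpha<1/2\le\beta\le1$. Consider the guarantees*
$$R_T(\theta)=O(T^\alpha)\ \text{ for }\theta\in S,\qquad R_T(\theta)=O(T^\beta)\ \text{ for }\theta\in[0,1],$$
*where the implied constants may depend on $\theta$. If $\alpha+\beta\ge1$, some algorithm attains them if and only if $S$ is countable. If $\alpha+\beta<1$, some algorithm attains them if and only if $S$ is scattered.*

## VI. The price of being anytime

At a single known horizon $T$, the criterion reads $\sum_h\ell_T(\theta,h)/h\le B_T(\theta)$. The anytime criterion (2) takes a maximum over time inside the sum. The next result measures the difference.

**Theorem 5.** *Let $B$ be a target such that, for each $T$, some algorithm $\mathcal A_T$ has $R_T(\theta)\le B_T(\theta)$ for all $\theta$.*

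*(i) A single algorithm has $R_T(\theta)\le C\log\log(16T)\,B_T(\theta)$ for all $T$ and $\theta$.*

*(ii) If $B_T(\theta)/T$ is nonincreasing in $T$ for every $\theta$, the factor $\log\log(16T)$ can be removed.*

*(iii) For arbitrarily large $T$, there is a target satisfying the hypothesis for which any algorithm with $R_t(\theta)\le\rho B_t(\theta)$ for all $t\le T$ and all $\theta$ has $\rho\ge c\log\log T$.*

The example in (iii) can be read as a finite list of client types, each with its own optimal allocation and its own maximal session length. When the session length is known, the testing cost is dominated by the closest types that are still possible. An anytime algorithm must pay that cost at every scale.

## VII. Conclusion

Under two-sided slope bounds and sub-Gaussian noise, the series (2) describes, up to constant factors, all the regret guarantees that an anytime unimodal bandit algorithm can offer as a function of the peak location. It gives the value of prior intervals, prior distributions and sets of favored peaks. It also shows that, with priors, an unknown horizon costs a factor of order $\log\log T$ in the worst case. The optimal dependence on $C_H/C_L$ and the frontier for an unknown $C_L$ are not settled here.

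## VIII. Appendix

### A. Proof of Theorem 1

We use the Bretagnolle–Huber inequality [16, Theorem 14.2]: for probability measures $P,Q$ and any event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$

Fix $\theta$ and $T$. Take standard Gaussian noise and $f(x)=\frac12-C_L|x-\theta|$. Let $\theta'\in A(\theta,h)$. By symmetry we may assume $d=\theta'-\theta>0$. Define
$$g(x)=\begin{cases}\frac12+C_L(x-\theta),&x\le\theta',\\[2pt] \max\{f(x),\ \frac12+C_Ld-C_H(x-\theta')\},&x>\theta'.\end{cases}$$
Then $g\in\mathcal F_{\theta'}$. With $\kappa=(C_H+C_L)/(C_H-C_L)$, we have
$$0\le g(x)-f(x)\le2C_L|x-\theta|\,\mathbb 1\{|x-\theta|\le2\kappa h\}.$$
For $t\le T$, the chain rule bounds the divergence between the laws of the first $t$ steps under $f$ and $g$ by
$$K_h=2C_L^2\,\mathbb E_f\sum_{s\le T}|x_s-\theta|^2\,\mathbb 1\{|x_s-\theta|\le2\kappa h\}.$$

Let $E$ be the event that at least half of $x_1,\dots,x_t$ exceed $(\theta+\theta')/2$. The regret is at least $C_Ldt/4$ on $E$ under $f$, and also on $E^c$ under $g$. Since $d>h/2$,
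$$R_t(\theta)+R_t(\theta')\ge\frac{C_L\,th}{16}\,e^{-K_h}.$$
For $B=C(1+R)$ with $C\ge16/C_L$, this gives $\max_{t\le T}\ell_t(\theta,h)\le K_h$.

For $x\ne\theta$, the sum of $1/h$ over $h\ge|x-\theta|/(2\kappa)$ is at most $4\kappa/|x-\theta|$. Therefore
$$W_T(\theta)\le\sum_h\frac{K_h}{h}\le8\kappa C_L^2\,\mathbb E_f\sum_{s\le T}|x_s-\theta|\le8\kappa C_LR_T(\theta).$$
Taking also $C\ge8\kappa C_L$ proves (2). ∎

### B. Proof of Theorem 2

Fix an environment with peak $\theta$ and a time $T$. Put $b=B_T(\theta)$, which we may assume finite. The *loss* of a set of steps is the sum of $|x_t-\theta|$ over them. The *scale of an arm* $z\ne\theta$ is the scale of $|z-\theta|$. We first analyze Algorithm 1 without the random clock.

**Lemma 1.** *Let $z$ have lifetime $L=L_M(z)$. Then $\sum_h\lambda(h)/h\le M$. Moreover, if $|z-z'|$ has scale $h$ and $t\le L$, then*
$$th\le e^{\lambda(h)}\big(M+B_t(z')\big),\qquad\lambda(h)\le hM.\tag{6}$$

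*Proof.* Fix an integer $n\ge1$, and let $\Phi_n(z)$ be the sum $\sum_h\lambda(h)/h$ computed with $n$ in place of $L$. If $B_n(z)\le M$, then $\Phi_n(z)\le W_n(z)\le M$.

For fixed $\theta'$, the set $\{z:\theta'\in A(z,h)\}$ is open. Hence $\Phi_n$ is lower semicontinuous, and $\Phi_n\le M$ on the closure $Z_{M,n}$. Take $n=L$, or let $n\to\infty$ if $L=\infty$. The case $L=0$ is trivial. Now (6) follows from this bound and (5). ∎

**Lemma 2.** *Conditionally on the past, epoch $M$ has the following properties.*

*(a) For $v\ge r$, $\Pr(|y-\theta|>v)\le\frac18(r/v)^3$.*

*(b) Locating and verifying have expected loss at most $CM$.*

*(c) Given $z$ with $|z-\theta|\le2r$, it is rejected with probability at most $1/8$.*

*(d) Given $z$ of scale $h\ge1/M$, it is accepted with probability at most $e^{-\lambda(h)}$.*

*Proof.* If two means differ by $\Delta$ and each arm is sampled $N$ times, their averages are tied or wrongly ordered with probability at most $e^{-N\Delta^2/4}$.

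Suppose that $\theta$ lies in an outer third of the current interval, of length $w$. The two sampled means then differ by at least $C_Lw/3$. So $\theta$ is discarded at this stage with probability at most $(r/w)^3/12$. If this happens, $y$ and all later locating arms are within $w$ of $\theta$. Summing over $w>v$ proves (a), because $\frac1{12}\cdot\frac{27}{19}<\frac18$.

Locating uses at most $Cr^{-2}$ samples. Its expected loss is therefore at most
$$C\sum_{w>r}\frac{\log(12w^3/r^3)}{w}+Cr^{-2}\sum_{w>r}w\,(r/w)^3\le\frac Cr,$$
where $w$ ranges over the powers of $2/3$. By Lemma 1, $\sum_hhN_h\le CM$, and hence $\sum_hN_h\le CM^2$. By (a), $\mathbb E|z-\theta|\le C/M$. Each verifying arm is within $|z-\theta|+h/2$ of $\theta$. This proves (b).

If $|z-\theta|\le2r$, then $|z-\theta|\le h/4$ for every tested $h$. In each comparison, the arm closer to $z$ is then better by at least $C_Lh/4$. The rejection probability is at most $2\sum_{h\ge1/M}(32hM)^{-1}\le1/8$, which is (c).

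If $z$ has scale $h\ge1/M$, one comparison at this scale has both arms between $z$ and $\theta$. There the arm closer to $z$ is worse by at least $C_Lh/4$. This gives (d). ∎

The next lemma makes the wrong commitments summable.

**Lemma 3.** *Let $u\ge1$. Let $M_i<b$ be distinct powers of two, and let $z_i$ be arms with distinct scales $h_i\le u/M_i$. Put $L_i=L_{M_i}(z_i)$. Then*
$$\sum_i\min\{h_iL_i,\,b\}\le Cub.$$

*Proof.* Split the indices by the parity of $\log_2h_i$. It suffices to treat one class, in which any two scales differ by a factor of at least 4.

Take $i,j$ with $h_i\ge4h_j$. Then $d=|z_i-z_j|$ satisfies $h_i/4<d\le2h_i$. Let $t\le\min\{L_i,L_j\}$ be a positive integer. By (6), every $z'$ with $B_t(z')\le M_j$ satisfies
$$t|z_i-z'|\le e^{2M_i|z_i-z'|}(M_i+M_j).$$
By continuity this also holds for $z'=z_j\in Z_{M_j,t}$. Consequently
$$\min\{h_iL_i,h_jL_j\}\le h_i\min\{L_i,L_j\}\le8e^{4u}\max\{M_i,M_j\}.\tag{7}$$

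Now visit the indices in increasing order of $M_i$, always retaining one with the largest product $h_iL_i$ so far. When $M_j$ arrives, the index that is dropped has product at most $8e^{4u}M_j$, by (7). The index retained at the end contributes at most $b$. So the sum is at most
$$b+\sum_{M<b}\min\{8e^{4u}M,\,b\}\le Cub,$$
where $M$ ranges over the powers of two. ∎

We can now bound the expected loss up to time $T$. Consider a guess of scale $h$ and lifetime $L$ in epoch $M$. If it is accepted, committing loses at most
$$h\min\{L,T\}\le e^{\lambda(h)}(M+b),\tag{8}$$
by (6). If $h<1/M$, then $e^{\lambda(h)}\le e$. If $h\ge1/M$, Lemma 2(d) shows that the expected commitment loss, given the guess, is at most $\min\{hL,M+b\}$. A guess equal to $\theta$ has no commitment loss.

*Epochs with $M\ge b$.* By (8) and Lemma 2, each has conditional expected loss at most $CM$ up to time $T$. With probability at least $3/4$, we have $|y-\theta|\le r$ and the guess is accepted. In that case $L\ge L_M(\theta)\ge T$, so no further epoch starts by time $T$.

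Let $M_0<2b$ be the first budget with $M_0\ge b$. Epoch $2^jM_0$ starts by time $T$ with probability at most $4^{-j}$. These epochs therefore lose at most $C\sum_j4^{-j}2^jM_0\le Cb$ in expectation.

*Epochs with $M<b$.* Locating and verifying lose at most $C\sum_{M<b}M\le Cb$ in expectation. We split the commitments into two kinds.

First consider guesses of scale $h=u/M$, for a fixed $u\in\{1,2,4,\dots\}$. Such a guess requires $|y-\theta|>3ur$, which has probability at most $u^{-3}$. Each epoch has finitely many possible guesses. For every $M<b$, select one of scale $u/M$ with the longest lifetime, if there is one. Lemma 3 applies to these selected arms. It bounds the total expected commitment loss for this $u$ by $Cu^{-3}\cdot ub$. The sum over $u$ is at most $Cb$.

Next consider guesses of scale $h<1/M$, and fix a realization of the run. For each scale $h$ that occurs, select an epoch with the longest lifetime $L$ among these guesses. All commitments of this kind at scale $h$ take place at steps $t\le L$. So their *total* loss up to time $T$ is at most $h\min\{L,T\}$, which by (8) is at most $\min\{hL,2eb\}$. Distinct scales select distinct epochs. Lemma 3 with $u=1$ bounds the sum over scales by $Cb$.

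We have shown that the arms $\tilde x_s$ of Algorithm 1 satisfy $\mathbb E\sum_{s\le T}|\tilde x_s-\theta|\le Cb$.

*The random clock.* The sequence $\lceil Ut\rceil$ visits every positive integer once or twice and never exceeds $t$. So the loss at most doubles, and Assumption 2 gives the regret bound. The run of Algorithm 1 is independent of $U$, and $\Pr(\lceil UT\rceil=s)\le2/T$. Hence
$$\mathbb E|x_T-\theta|\le\frac2T\sum_{s\le T}\mathbb E|\tilde x_s-\theta|\le\frac{Cb}T.\qquad∎$$

### C. Proof of Corollary 2.1

Let $B_t=a_t$ on $I$ and $B_t=b_t$ elsewhere.

If an algorithm meets $B$, then $CB$ is admissible by Theorem 1. Apply (4) to $CB$, with $\theta$ an endpoint of $I$. A point $\theta'$ at distance $1/(2a_t)$ gives $t\le Ca_tb_t$. Next take $\theta'\in I$ at distance $d=\min\{\delta,t^{-1/2}\}$. If $da_t\ge1$, then $a_t\ge\sqrt t$. Otherwise (4) gives $td\le Ca_t$. This proves necessity.

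For the converse, $B_t/t$ is nonincreasing, so the maximum in (2) is attained at $t=T$. By (3), the terms in which $\theta$ or $\theta'$ lies outside $I$ contribute at most $CT/b_T\le Ca_T$. The terms with both points in $I$ have $h<2\delta$, so they vanish if $a_T\ge\delta T$. Otherwise $a_T\ge\sqrt T$, and they contribute at most $CT/a_T\le Ca_T$. Thus $CB$ is admissible, and Theorem 2 applies. ∎

### D. Proof of Theorem 3

Each cell belongs to at most four pairs. Points in opposite cells of a pair of length $w$ are at a distance in $(w,4w]$. Any two distinct points lie in opposite cells of some pair: take the largest $w$ at which their indices differ by at least 2.

*(i)* Let $b$ be a Borel function with $b\ge C(1+R_T)$. Define $\ell(\theta,h)$ by (1) at time $T$, with $b$ in place of $B_T$. It is Borel in $\theta$, because $\inf_{A(\theta,h)}b$ is upper semicontinuous. Theorem 1 gives $\sum_h\ell(\theta,h)/h\le b(\theta)$. Set
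$$\psi_w(\theta)=\frac{\ell(\theta,2w)+\ell(\theta,4w)}{w}+Tw\min\Big\{1,\frac{b(\theta)}{Tw}\Big\}^2.$$
Over all $w$, the first terms sum to at most $6b(\theta)$ and the second terms to at most $4b(\theta)$. So $\sum_w\psi_w\le10b$.

Fix a pair of length $w$ with masses $p\ge q>0$, and put $v=Tw^2q/p$. Take $\theta$ in the heavier cell and $\theta'$ in the lighter one, and let
$$\mu=\log_+\frac{Tw}{b(\theta)+b(\theta')}.$$
The first term of $\psi_w(\theta)$ is at least $\mu/w$. One of the two points has $b\ge Twe^{-\mu}/2$, so its second term is at least $Twe^{-2\mu}/4$. Since $\log(1+v)\le2\mu+ve^{-2\mu}$, we get
$$p\,\psi_w(\theta)+q\,\psi_w(\theta')\ge\frac pw\Big(\mu+\frac{ve^{-2\mu}}4\Big)\ge\frac p{4w}\log(1+v).$$
Average $\theta$ and $\theta'$ under $\pi$ conditioned on their cells. The left side becomes the integral of $\psi_w$ over the two cells. Summing over pairs yields $40\int b\,d\pi\ge(V_T(\pi)-1)/4$, which proves (i).

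*(ii)* Put $\mu_t(P)=\log(1+tw_P^2q_P/p_P)$. Designate a lighter cell in each pair, breaking ties arbitrarily. Write $P\ni\theta$ if $\theta$ lies in a cell of $P$. Define
$$B_t(\theta)=4+4\sum_{P\ni\theta}\frac{\mu_t(P)}{w_P}+4\sum_{P:\ \theta\text{ in its lighter cell}}tw_Pe^{-\mu_t(P)}.$$
Every term is nondecreasing in $t$, so $B$ is a target.

Let $\theta'\in A(\theta,h)$, and choose a pair $P$ with $\theta,\theta'$ in opposite cells. Then $h\in\{w_P,2w_P,4w_P\}$. One of the two points lies in the lighter cell, so $B_t(\theta)+B_t(\theta')\ge th\,e^{-\mu_t(P)}$. It follows that
$$W_T(\theta)\le\sum_{P\ni\theta}\Big(1+\frac12+\frac14\Big)\frac{\mu_T(P)}{w_P}\le B_T(\theta).$$

The inequality $v/(1+v)\le\log(1+v)$ gives $q_PTw_Pe^{-\mu_T(P)}\le p_P\mu_T(P)/w_P$. Hence $\int B_T\,d\pi\le12V_T(\pi)$, and Theorem 2 gives the regret bound.

If $\pi$ has full support, then $q_P>0$ for all $P$. In both sums defining $B_T(\theta)/T$, each term then tends to zero and is at most $4w_P$. Dominated convergence gives $B_T(\theta)=o(T)$, and hence convergence in probability. ∎

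### E. Proof of Theorem 4

*(i)* Let $B=C(1+R)$ be the admissible target of Theorem 1. Let $S_n$ be the set of $\theta$ with $B_t(\theta)\le\sqrt t/8$ for all $t\ge n$. Suppose that two points of $S_n$ are at distance $0<d\le n^{-1/2}$. With $t=\lceil d^{-2}\rceil$, inequality (4) gives $1/d\le e^{1/2}/(2d)$, which is false. So each $S_n$ is finite. For small $c$, every $\theta$ with $\limsup_TR_T(\theta)/\sqrt T<c$ belongs to some $S_n$.

*(ii) Necessity.* By (i), $S$ is countable. Suppose that $\alpha+\beta<1$ and that some nonempty $S'\subseteq S$ has no isolated point. Its closure $F$ is the union of the sets
$$F_n=\{\theta\in F:\ B_t(\theta)\le nt^\beta\text{ for all }t\}.$$
By Baire's theorem, some $F_n$ is dense in a nonempty relatively open subset of $F$. Choose $\theta\in S'$ in this subset, and $K$ such that $B_t(\theta)\le Kt^\alpha$ for all $t$.

Since $\theta$ is not isolated, there are points $\theta'\in F_n$ at arbitrarily small distances $d>0$ from it. With $t=\lfloor d^{-1/\alpha}\rfloor$, inequality (4) gives
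$$t(t+1)^{-\alpha}\le e^{2K}(K+n)t^\beta.$$
This fails as $d\to0$. Hence $S$ is scattered.

*Sufficiency for countable sets when $\alpha+\beta\ge1$.* Enumerate $S=\{s_1,s_2,\dots\}$. Given increasing positive integers $t_n$, define
$$B^0_t(s_n)=\min\{t^\beta,\ t_n^{\beta-\alpha}t^\alpha\},\qquad B_t^0(\theta)=t^\beta\quad(\theta\notin S).$$
Then $B^0_t\ge t^\alpha$. Also $B^0_t/t$ is nonincreasing, so only $t=T$ matters in (2). Call $s_n$ *active* at time $T$ if $t_n<T$. All other points have $B^0_T=T^\beta$.

Let $\gamma_n$ be the least distance among $s_1,\dots,s_n$, with $\gamma_1=1$. Choose $t_n$ so that $\log t\le\gamma_nt^\alpha$ for $t\ge t_n$. By (3), the terms of $W_T$ involving an inactive point contribute at most $CT^{1-\beta}\le CT^\alpha$. If $n$ is the largest active index, the terms involving two active points have $h>\gamma_n/2$. They contribute at most $4\gamma_n^{-1}\log T\le4T^\alpha$. So $CB^0$ is admissible, and Theorem 2 applies.

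*Sufficiency for scattered sets.* It is enough to treat $\beta=1/2$. A scattered subset of the line is countable and is a countable intersection of open sets [17]. Write $S=\bigcap_nO_n$ with the $O_n$ open and decreasing. Choose intervals
$$U_n=(s_n-r_n,s_n+r_n)\subseteq O_n\setminus\{s_1,\dots,s_{n-1}\}.$$
Every point of $[0,1]$ lies in only finitely many $U_n$. Therefore
$$D(\theta)=\sup\{|\theta-s_n|^{-2/\alpha}:\ \theta\in U_n\setminus\{s_n\}\}$$
is finite. Choose increasing $t_n$ with $t_n^{-\alpha/2}\le r_n$, and set $B_t=B_t^0+D$. Again only $t=T$ matters in (2).

Terms of $W_T(\theta)$ with two inactive points occur only if $\theta$ is inactive. They contribute at most $C\sqrt T\le CB_T(\theta)$.

Now consider a term involving an active $s_n$ and another point at distance $d$. If $d<T^{-\alpha/2}$, that point lies in $U_n$ and has $D>T$, so the term vanishes. The remaining terms contribute at most $4T^{\alpha/2}\log T\le(8/\alpha)T^\alpha$. Thus a constant multiple of $B$ is admissible, and Theorem 2 applies. ∎

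### F. Proof of Theorem 5

*(i) and (ii).* Apply Theorem 1 to each $\mathcal A_t$ at time $t$. For the target $B'=CB$ and its quantities $\ell_t$, this gives
$$\sum_h\frac{\ell_t(\theta,h)}h\le B'_t(\theta)\qquad\text{for all }t,\theta.$$
Under the assumption of (ii), $\ell_t$ is nondecreasing in $t$. So $B'$ is admissible, and Theorem 2 proves (ii).

In general, put $b=B'_T(\theta)$, which we may assume finite, and $G=\log(16T)$. Then
$$\max_{t\le T}\ell_t(\theta,h)\le\min\{hb,G\}.$$
Replacing $B'$ by $3B'$ removes all terms of (2) with $h<1/b$. There are at most $1+\log_2G$ scales in $[1/b,G/b]$, and each contributes at most $b$. The larger scales contribute at most $2b$ in total. Hence $C\log\log(16T)B_T(\theta)$ is admissible, and Theorem 2 proves (i).

*(iii)* Let $K\ge3$ and $M=2^K$. For $1\le k\le K$, put
$$\theta_k=2^k/M,\qquad t_k=\lceil M^2e^{2^k}\rceil,$$
and let $T=t_K$. Then $\log\log T\le K$. Set $B_t(0)=M$ for $t\le T$, set $B_t(\theta_k)=M$ for $t\le t_k$, and set $B_t(\theta)=\infty$ in all other cases.

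We first show that each horizon can be served separately. Nothing is required at a horizon $t>T$. For $t\le T$, let $j$ be the least index with $t_j\ge t$. The points where $B_t$ is finite are at mutual distances at least $2^j/M$. At any of them,
$$\sum_h\frac{\ell_t(\theta,h)}h\le\sum_{i\ge j}\frac M{2^i}(2^j+i)\le4M.$$
So the target equal to $4B_t$ at all times up to $t$, and infinite afterwards, is admissible. By Theorem 2, there is a constant $C_0\ge1$, independent of $K$, such that $C_0B$ satisfies the hypothesis of Theorem 5.

Suppose now that one algorithm has $R_t\le\rho C_0B_t$ for all $t\le T$. By Theorem 1, $\rho'B$ is admissible for $\rho'=C(1+C_0\rho)\ge1$. Apply (2) at $\theta=0$. At scale $h=2^k/M$, use the point $\theta_k$ and the time $t_k$. This gives
$$\rho'M\ge\sum_{k=1}^K\frac M{2^k}\log_+\frac{t_k2^k}{2\rho'M^2}\ge\sum_{k=1}^K\frac M{2^k}\big(2^k-\log\rho'\big)\ge M(K-\log\rho').$$
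Thus $2\rho'\ge K$. For large $K$, it follows that $\rho\ge cK\ge c\log\log T$. ∎
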